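# The Minimax Error of Gaussian Data Association in High Dimensions and a Polynomial-Time Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $n$ arbitrary targets in $\mathbb R^d$ and $k\ge2$ scans. Each scan lists, in unknown order, one copy of every target perturbed by independent standard Gaussian noise. Maximum likelihood estimation of the targets in this model is the multidimensional assignment problem minimizing the sum of squared errors, which is NP-hard.

We determine how accurately the targets can be located in high dimensions. As $d\to\infty$ with $\log k=o(d)$, uniformly in $n$, the minimax mean squared error per coordinate is $\max\{1/k,s\}+o(1)$, where $s\in[0,1)$ solves $(1-s)^{k-1}(1+(k-1)s)=n^{-2(k-1)/d}$. For every fixed $\varepsilon>0$ and all large $d$, a randomized algorithm comes within $\varepsilon$ of this value using polynomially many operations on real numbers. It needs no separation, boundedness or prior distribution of the targets. In contrast, when $k$ is fixed and $\log n$ is proportional to $d$, the estimator given by an exact solution of the assignment problem has strictly larger worst-case error.

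**Key words:** data association, multidimensional assignment problem, minimax estimation, Gaussian mixture, rearrangement inequality

## 1. Introduction

Let $\theta_1,\dots,\theta_n\in\mathbb R^d$ be unknown *targets*. For $j=1,\dots,k$, the *scan* $V_j$ is the unordered collection of the *reports*
$$x_{ij}=\theta_i+g_{ij}\qquad(i=1,\dots,n),$$
where the $g_{ij}$ are independent $\mathrm N(0,I)$ vectors. Any other known nonsingular noise covariance reduces to this case by a change of coordinates. An estimator maps the scans to $n$ points $\hat\theta_1,\dots,\hat\theta_n$. The *minimax error* is
$$R(n,k,d)=\inf_{\hat\theta}\ \sup_{\theta}\ \mathrm E\Big[\frac1{nd}\min_{\pi}\sum_{i=1}^n\|\hat\theta_{\pi(i)}-\theta_i\|^2\Big],$$
where $\pi$ ranges over permutations. Returning one scan gives error at most $1$. If the reports carried the labels of their targets, averaging would give $1/k$.

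A *clique* is a set of $k$ reports, one from each scan. Kuroki and Matsui [11] derived from this model the problem of partitioning the reports into $n$ cliques with the least sum of squared errors. The barycenters of an optimal partition form the joint maximum likelihood estimate, which we call the *assignment estimator*. They proved NP-hardness for $k=3$ and $d\ge2$, and gave a $(5/2-3/k)$-approximation algorithm, improving the ratio $4-6/k$ that follows from [2]. The optimization problem is a means of locating the targets. This leaves three questions: what accuracy is possible, whether it can be reached efficiently, and whether the assignment estimator reaches it.

We answer these questions in high dimensions. The function $\phi_k(s)=(1-s)^{k-1}(1+(k-1)s)$ decreases strictly from $1$ to $0$ on $[0,1]$ for $k\ge2$. Define $s=s_k(n,d)$ by
$$\phi_k(s)=n^{-2(k-1)/d}.\tag{1}$$
Our main result (Theorem 8) is that, as $d\to\infty$ with $k\ge2$ and $\log k=o(d)$, uniformly in $n$,
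$$R(n,k,d)=\max\{1/k,\ s\}+o(1).\tag{2}$$
For each fixed $\varepsilon>0$ and large $d$, a polynomial-time algorithm attains this value up to $\varepsilon$, for every configuration and for each target individually.

For two scans, (2) reads $\max\{1/2,\sqrt{1-n^{-2/d}}\}$. Thus the missing labels cost nothing asymptotically as long as $n\le(4/3)^{d/2}$. For $k$ scans the corresponding condition is $n^{2/d}\le\frac k{k-1}\big(\frac{k}{2k-1}\big)^{1/(k-1)}$. Equation (1) also gives
$$1-n^{-2/d}\ \le\ s\ \le\ 1-n^{-2/d}\,k^{-1/(k-1)},\tag{3}$$
so the error levels off at $1-n^{-2/d}$ when $k$ grows subexponentially in $d$.

For fixed $k$ and $(\log n)/d\to\alpha\in(0,\infty)$, the worst-case error of the assignment estimator is at least $1/k+(1-1/k)s-o(1)$ (Theorem 12). This exceeds (2), by a factor $2-1/k$ at $s=1/k$.

These results do not cover fixed $d$, and the exponent of the running time depends on $\varepsilon$. Our algorithm estimates positions and does not approximate the assignment objective. We count operations on real numbers. Rounding, random sampling, elementary functions and one-dimensional periodized Gaussian integrals have unit cost.

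Earlier work on this model mostly concerns recovery of the labels. Collier and Dalalyan [4] found the order of the separation between targets that is needed with two scans. Even, Giraud and Verzelen [7] did so for $k$ scans, and gave low-degree evidence of a computational gap. For Gaussian random data, Wee, Yang, Fan and Mao [17] showed that several views can be matched where two cannot, and Wang and Hu [16] described such thresholds by shared information. Equation (1) is a threshold of this kind for a Gaussian prior, and we do not claim that threshold as new.

For estimation of the positions, Doss, Wu, Yang and Zhou [5] obtained minimax rates for Gaussian mixtures with a bounded number of components. The closest work is that of Romanov, Bendory and Ordentlich [13]. For centers drawn uniformly from a sphere, they showed that labels become important exactly at channel capacity, using an exponential-time estimator and a growing number of samples per center. The limit $1-n^{-2/d}$ corresponds to their threshold. What is new here is the exact error for *arbitrary* targets and for as few as two scans, together with an efficient estimator.

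Our algorithm maintains a probability model for the $k$ reports of one target. It repeatedly finds a set that is rare under the model and conditions on it, in the spirit of boosting [8]. Every fixed tuple must escape the rare set in some round. When the reports of a target escape, either they can be found in a short list, or the model is concentrated enough to denoise a single report to error $s$. The first alternative comes from a sampling argument related to hypergraph containers [1, 14]. The second comes from a rearrangement inequality [3] and the heat flow. Section 2 develops these tools and Section 3 gives the algorithm. The appendices contain the lower bounds and the analysis of the denoising step.

## 2. Formulations and Rare Sets

In this section we fix $k\ge2$ and $0<\alpha_0<\alpha_1$, and assume
$$\alpha_0d\le\log n\le\alpha_1d.\tag{4}$$
We also fix a mesh $\eta\in(0,1/3]$ and an integer $M\ge2$, and put $\ell=\eta M$. All statements are for large $d$, and asymptotic notation may depend on these constants. We write $\lambda=d^{3/4}$. The set of all $kn$ reports is denoted by $V$.

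### 2.1. Cells and Models

Let $\Omega=\mathbb Z_M^d$. The *cell* of $x\in\mathbb R^d$ is $[x]=\lfloor x/\eta\rfloor\bmod M$, taken coordinatewise. A *model* is a positive probability distribution $p$ on $\Omega^k$ that is invariant under permutations of the $k$ positions. For $u\in\Omega^j$ with $1\le j\le k$, let $p(u)$ be the marginal probability of $u$, and put
$$\omega(u)=\frac{p(u)}{n^{j-1}\prod_{c\in u}p(c)}.$$
We apply $p$ and $\omega$ to sets of reports through their cells. A single report has $\omega=1$.

Let $\mathcal K$ be the Markov operator that resamples each of the $kd$ symbols of a point of $\Omega^k$ uniformly, independently with probability $1/d$. Then
$$(\mathcal Kq)(z)\ge(1-1/d)^{kd}q(z)\ge4^{-k}q(z).\tag{5}$$
A model of the form $\mathcal Kq$ is called *smooth*. The uniform model is smooth, and every smooth model has $p(c)\ge(dM)^{-d}$ for $c\in\Omega$.

**Lemma 1.** *Let $p$ be a fixed smooth model, and let $x_1,\dots,x_k$ be independent $\mathrm N(\theta,I)$ vectors. Put $\mu_j=\mathrm E\log p(x_1,\dots,x_j)$. With probability at least $1-e^{-d^{1/3}}$, every nonempty subset $u$ of these vectors satisfies $|\log p(u)-\mu_{|u|}|\le\lambda$.*

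*Proof.* All one-symbol transition probabilities of $\mathcal K$ lie in $[1/(dM),1]$. Hence changing one symbol changes $\log p(u)$ by at most $\log(dM)$. The at most $kd$ symbols of $u$ are independent. McDiarmid's inequality bounds the failure probability by $2^{k+1}\exp(-2\lambda^2/(kd\log^2(dM)))$. □

### 2.2. Tight Tuples

For points $y_1,\dots,y_k$ with barycenter $\bar y$, write
$$\mathrm{SSE}(y)=\sum_j\|y_j-\bar y\|^2=\frac1k\sum_{i<j}\|y_i-y_j\|^2.$$
A *lift* of a cell $c$ is a point $y\in\eta\mathbb Z^d$ with $[y]=c$. A tuple in $\Omega^k$ is *tight* if it has lifts with $\mathrm{SSE}\le(1+3\eta)^2(k-1)d$. This can be tested by minimizing over lifts in each coordinate separately.

The SSE of the reports of one target has distribution $\chi^2_{(k-1)d}$. Rounding to the grid changes $\sqrt{\mathrm{SSE}}$ by at most $\eta\sqrt{kd}\le2\eta\sqrt{(k-1)d}$. So the cells of these reports form a tight tuple with probability $1-o(1)$.

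Given a model $p$ and an integer $m$, let $T_m$ be the set of tight tuples all of whose cells satisfy $p(c)\ge e^{-m}$.

**Lemma 2.** *If $v\ge1$ and $e^m\eta^d\le(2\pi ev)^{d/2}$, then*
$$|T_m|\,\eta^{kd}\le(2\pi e)^{kd/2}(kv-k+1)^{d/2}e^{\delta d}.$$
*Here $\delta$ depends only on $k,\eta,\ell$, and tends to $0$ as $\eta\to0$ and $\ell\to\infty$.*

*Proof.* Fix lifts $y_1,\dots,y_k$ witnessing the tightness of each tuple in $T_m$. Since $\|y_j-y_1\|^2\le2\,\mathrm{SSE}\le8kd$, we have $\sum_j\|y_j-y_1\|_1\le3k^2d$.

Choose $a$ uniformly from $\eta\{0,\dots,M-1\}^d$, and put $Q=a+[0,\ell)^d$. Translate each lifted tuple by a vector of $\ell\mathbb Z^d$ so that $y_1\in Q$. Define $w_j\in\mathbb Z^d$ by $y_j\in Q+\ell w_j$. Then $\mathrm E\|w_j\|_1=\|y_j-y_1\|_1/\ell$. By Markov's inequality, there is an $a$ for which at least half of the tuples have $\|w_j\|_1\le6k^2d/\ell$ for all $j$. The number of integer vectors obeying this bound is at most $e^{\delta_1d}$, where $\delta_1>0$ tends to $0$ as $\ell\to\infty$.

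Let $A$ be the union of the cubes $y+[0,\eta)^d$, where $y$ ranges over the lifts, in these translates of $Q$, of the cells with $p(c)\ge e^{-m}$. There are at most $e^m$ such cells, so $\mathrm{vol}(A)\le e^{\delta_1d}(2\pi ev)^{d/2}$. For large $d$ this is at most the volume of the centered ball $B$ of squared radius $v'd$, where $v'=e^{3\delta_1}v$. With $\sigma=(1+5\eta)^2(k-1)d$, every $\beta\ge0$ satisfies
$$\tfrac12|T_m|\eta^{kd}\le\mathrm{vol}\{x\in A^k:\mathrm{SSE}(x)\le\sigma\}\le e^{\beta\sigma}\int_{A^k}e^{-\beta\,\mathrm{SSE}(x)}\,dx.$$

The Brascamp–Lieb–Luttinger inequality [3] states that an integral $\int\prod_lf_l(\sum_ja_{lj}x_j)\,dx$, with real $a_{lj}$ and nonnegative functions $f_l$ on $\mathbb R^d$, does not decrease when every $f_l$ is replaced by its symmetric decreasing rearrangement. Our integrand is a product of the functions $\mathbf 1_A(x_j)$ and $e^{-\beta\|x_i-x_j\|^2/k}$. Hence we may replace $A$ by $B$.

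Put $b=kv'-k+1\ge1$ and $\beta=1/2-1/(2b)$. On $B^k$ we have $\sum_j\|x_j\|^2=\mathrm{SSE}(x)+k\|\bar x\|^2\le kv'd$. Therefore
$$\int_{B^k}e^{-\beta\,\mathrm{SSE}}\le e^{kv'd/(2b)}\int_{\mathbb R^{kd}}e^{-\mathrm{SSE}/2-k\|\bar x\|^2/(2b)}=e^{kv'd/(2b)}(2\pi)^{kd/2}b^{d/2}.$$
Finally, $\beta(k-1)+kv'/(2b)=k/2$ and $b\le(kv-k+1)(1+k(e^{3\delta_1}-1))$. The claim follows. □

### 2.3. A Sieve

The next procedure flags a rare set of tuples after looking at only a small part of the data. Few groups of reports that the model regards as related survive it.

**Procedure 3.**

**Input:** A model $p$ and the set $V$.

**Output:** Flagged tuples of cells, and families $\mathcal H_j$ of $j$-subsets of $V$.

Let $\mathcal H_1=\mathcal G_1$ consist of all singletons. For the *stages* $j=2,\dots,k$, do the following.

**Step 1:** Draw $d^2$ independent subsets of $V$, each containing every report independently with probability $d^{-3}$. Let $S_j$ be their union.

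**Step 2:** For $1\le a<j$ and $K\in\Omega^a$, compute
$$W(K)=\sum_{u\in\mathcal G_{j-a},\ u\subseteq S_j}\frac{\omega(K,u)}{\omega(K)},\qquad\overline W_a=\sum_{K'\in\Omega^a}p(K')W(K').$$
Flag $K$ if $W(K)>e^\lambda\overline W_a$.

**Step 3:** Let $\mathcal H_j$ consist of the $j$-subsets of $V$ such that each nonempty proper subset $u$ belongs to $\mathcal G_{|u|}$ and is not flagged at this stage. Put $\mathcal G_j=\{z\in\mathcal H_j:\omega(z)\le1\}$.

By Markov's inequality, the tuples of a given length flagged at a given stage have $p$-probability at most $e^{-\lambda}$. Membership of $u$ in $\mathcal G_{|u|}$ is determined by $p$, the cells of $u$, and the flags of stages up to $|u|$. By induction, *the flags depend only on $p$ and on the sampled reports.*

**Lemma 4.** *There is a constant $C_k$ such that, for every $p$ and $V$, the following holds with probability at least $1-e^{-d}$. For all $j\le k$ and $x\in V$,*
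$$\sum_{z\in\mathcal H_j,\ z\ni x}\min\{1,\omega(z)\}\le e^{C_k\lambda}.$$

*Proof.* Define $D_1=1$, $Q_j=e^{2\lambda}D_{j-1}$ and $D_j=Q_j^{j-1}$. We show by induction on $j$ that the sum is at most $D_j$. Condition on the stages before $j$, and suppose that their bounds hold. For $u\in\mathcal G_{j-a}$,
$$\sum_Kp(K)\frac{\omega(K,u)}{\omega(K)}=\sum_K\frac{p(K,u)}{n^{|u|}\prod_{x\in u}p(x)}=\frac{\omega(u)}n.$$
Since $|V|=kn$, this gives $\overline W_a\le kD_{j-1}$.

Call a set $K$ of $a$ reports, $1\le a<j$, *heavy* if $\omega(K)\le1$ and there are numbers $y_u$ $(u\in\mathcal G_{j-a})$ with
$$0\le y_u\le\omega(K,u),\qquad\sum_uy_u\ge Q_j,\qquad\sum_{u\ni x}y_u\le1\quad(x\in V).$$
This property is determined before $S_j$ is drawn. Fix a heavy $K$ and such numbers. For one of the $d^2$ subsets $S$ in Step 1, let $Y=\sum_{u\subseteq S}y_u$. Then $\mathrm EY\ge d^{-3k}Q_j$ and
$$\mathrm{Var}\,Y\le\sum_uy_u\Pr[u\subseteq S]\sum_{u':\,u'\cap u\ne\emptyset}y_{u'}\le k\,\mathrm EY.$$
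By Chebyshev's inequality, $Y\ge\mathrm EY/2$ with probability at least $1/2$. So, except with probability $2^{-d^2}$,
$$W(K)\ge d^{-3k}Q_j/2>e^\lambda kD_{j-1},$$
and $K$ is flagged. There are only $e^{O(d)}$ sets $K$. Thus all heavy sets are flagged, except with probability $e^{-d}/k$.

Assume this, and put $\deg K=\sum_{z\in\mathcal H_j,\,z\supseteq K}\min\{1,\omega(z)\}$. Suppose that $\deg\{x\}>Q_j^{j-1}$. Choose an inclusionwise maximal $K\ni x$ with $\deg K>Q_j^{j-|K|}$. A $j$-set has degree at most $1$, so $K$ is a proper subset of a member of $\mathcal H_j$. In particular, $\omega(K)\le1$ and $K$ is not flagged at stage $j$.

For each $z\in\mathcal H_j$ containing $K$, set
$$y_{z\setminus K}=\min\{1,\omega(z)\}/Q_j^{j-|K|-1},$$
and set all other $y_u$ to zero. These numbers sum to more than $Q_j$. By maximality of $K$, their sum over the sets containing any one report is at most $1$. Hence $K$ is heavy, a contradiction. □

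### 2.4. Denoising

A model $p$ defines the function $f(x)=\eta^{-d}p([x])$. It has period $\ell$ in each coordinate and integral $1$ over a period cube. Let $f_t$ be its convolution with $\mathrm N(0,tI)$. For $w>1$, $t>0$ and $g\in\mathbb R^d$, define
$$F_{p,w}(x;t,g)=x+\frac1w\Big(\sqrt t\,g+(w+t)\nabla\log f_t(x+\sqrt t\,g)\Big).$$
The following lemma is proved in Appendix C.

**Lemma 5.** *For all $\bar v\ge1$ and $\gamma\in(0,1]$, there are $t^*,b,\ell_0>0$ with the following property. Let $\ell\ge\ell_0$ and $1\le v\le\bar v$, and let $x\sim\mathrm N(\theta,I)$ and $g\sim\mathrm N(0,I)$ be independent. If*
$$\mathrm E[-\log f(x)]\le\tfrac d2\log(2\pi ev),\tag{6}$$
*then the set of $t\in(0,t^*]$ for which*
$$\mathrm E\|F_{p,v+\gamma}(x;t,g)-\theta\|^2\le\Big(1-\frac1{v+\gamma}\Big)d$$
*has Lebesgue measure at least $b$.*

## 3. Randomized Estimation Algorithm

We first compute a short list of candidate positions for each report. We keep assumption (4) and fix $\gamma\in(0,1]$. Put $v_0=1/(1-s)$, which is at most $2e^{2\alpha_1}$ by (3). Take $t^*$ from Lemma 5 with $\bar v=2e^{2\alpha_1}+1$.

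**Algorithm 6.**

**Input:** The set $V$ of reports.

**Output:** A list $\mathcal L(x)\subseteq\mathbb R^d$ for each $x\in V$.

**Step 1:** Let $p_1$ be the uniform model, and put $r^*=\lceil4kd^{1/4}\log M\rceil$. For the *rounds* $r=1,\dots,r^*$, run Procedure 3 on $p_r$ with fresh samples. Let $B_r$ be the set of $z\in\Omega^k$ such that

- some subtuple of $z$ is flagged in this round, or
- for some integer $0\le m\le d^2$, we have $z\in T_m$ and $p_r(z)<e^{-\lambda}/|T_m|$, where $T_m$ is defined from $p_r$.

Put $p_{r+1}=\mathcal K\big(p_r(\,\cdot\mid B_r)\big)$. If $B_r$ is empty, put $p_{r+1}=p_r$.

**Step 2:** Call two reports *partners* if, in some round and for some $j$, both lie in a set $u\in\mathcal H_j$ with $\omega(u)\ge e^{-4k\lambda}$.

**Step 3:** Put $x$ in $\mathcal L(x)$. If $x$ has at most $e^{(C_k+5k)\lambda}$ partners, add the barycenter of every $k$-set formed by $x$ and $k-1$ of its partners.

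**Step 4:** For each round $r$, add to $\mathcal L(x)$ the points $F_{p_r,v_0+2\gamma}(x;t,g)$ for $d$ independent draws of a uniform $t\in(0,t^*]$ and a standard Gaussian vector $g$.

Each $B_r$ is invariant under permutations of positions, so each $p_r$ is a smooth model. Every list has size $e^{O(\lambda)}$.

By (4), a model is a table with $M^{kd}\le n^{k(\log M)/\alpha_0}$ entries. The operator $\mathcal K$ is applied one symbol at a time. Each value of $f_t$ or its gradient is a sum over $\Omega$ of products of one-dimensional periodized Gaussian integrals and their derivatives. All other sums range over $\Omega^a$ or over sets of at most $k$ reports. Hence the running time is polynomial.

**Proposition 7.** *Assume (4). If $\eta$ is small enough and $\ell$ is large enough, in terms of $k,\gamma,\alpha_1$, then for all large $d$, all $\theta$ and all $i$,*
$$\mathrm E\min_{c\in\mathcal L(x_{i1})}\|c-\theta_i\|^2\le(\max\{1/k,s\}+3\gamma)d.$$

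*Proof.* We first show that
$$B_1\cap\dots\cap B_{r^*}=\emptyset.\tag{7}$$
We have $p_r(B_r)\le(k2^k+d^2+1)e^{-\lambda}\le e^{-\lambda/2}$. By (5), every $z\in B_r$ satisfies $p_{r+1}(z)\ge e^{\lambda/3}p_r(z)$. A tuple lying in every $B_r$ would therefore have $p_{r^*+1}(z)\ge M^{-kd}e^{\lambda r^*/3}>1$, which is impossible.

Let $z$ be the set of the $k$ reports of target $i$, and let $x=x_{i1}$. Since $x\in\mathcal L(x)$, the Cauchy–Schwarz inequality shows that an event of probability $o(1)$ contributes $o(d)$ to the expectation. We discard such events as they arise.

By Lemma 4, with probability $1-o(1)$ every report has at most $r^*k^2e^{(C_k+4k)\lambda}$ partners. In that case the barycenters in Step 3 are added.

The probability that some report of $z$ is ever sampled is at most $k^2r^*/d=o(1)$. Condition on the indices of the sampled reports, assuming that they avoid $z$, and on the reports of all other targets. Then the models, the flags and the sets $B_r$ are fixed, while the reports of $z$ are still independent $\mathrm N(\theta_i,I)$ vectors. There are two cases.

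*Case 1: some $p_r$ with $r\le r^*$ satisfies (6) with $v=v_0+\gamma$.* With probability $1-o(1)$, one of the $d$ values of $t$ drawn for this round lies in the set of Lemma 5. The corresponding candidate has expected squared error at most $(1-1/(v_0+2\gamma))d\le(s+2\gamma)d$.

*Case 2: no such round exists.* With probability $1-o(1)$, the tuple $z$ is tight and the conclusion of Lemma 1 holds for all $r^*$ models. By (7), there is a round $r$ with $z\notin B_r$. We work with $p=p_r$, and claim that $\omega(z)>1$.

Put $m=\lceil\lambda-\mu_1\rceil$, so that $0\le m\le d^2$. Each $x'\in z$ satisfies $e^{-m}\le p(x')\le e^{-m+2\lambda+1}$. In particular, $z\in T_m$. Define $v$ by $e^m\eta^d=(2\pi ev)^{d/2}$. Then
$$\mathrm E[-\log f(x)]=-\mu_1+d\log\eta\le\tfrac d2\log(2\pi ev),$$
so the assumption of Case 2 gives $v>v_0+\gamma$.

Suppose that $\omega(z)\le1$. Since $z\notin B_r$,
$$e^{-\lambda}/|T_m|\le p(z)\le n^{k-1}e^{-km+O(\lambda)}.$$
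Inserting the bound of Lemma 2, we obtain
$$\psi(v):=\frac{v^k}{kv-k+1}\le n^{2(k-1)/d}e^{2\delta+o(1)}.$$
Now $\psi(v)=1/\phi_k(1-1/v)$. Thus $\psi$ is strictly increasing on $[1,\infty)$, and $\psi(v_0)=n^{2(k-1)/d}$ by (1). The ratio $\psi(v_0+\gamma)/\psi(v_0)$ is bounded away from $1$ for $1\le v_0\le\bar v$. This is a contradiction when $\delta$ is small, and the claim follows.

Let $j\ge2$ be the smallest size of a subset of $z$ with $\omega>1$. No subset of $z$ is flagged. By induction on size, each nonempty $u\subseteq z$ with $|u|<j$ lies in $\mathcal G_{|u|}$, and all $j$-subsets of $z$ lie in $\mathcal H_j$. By Lemma 1, the values of $\log\omega$ on two $j$-subsets differ by at most $2(j+1)\lambda\le4k\lambda$. Hence every $j$-subset has $\omega\ge e^{-4k\lambda}$, and all other reports of $z$ are partners of $x$.

The list therefore contains the barycenter of $z$, whose expected squared error is $d/k$. □

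We can now state the main result.

**Theorem 8.** *For every $\varepsilon>0$ there are $d_0,c,C>0$ such that the following hold for all $d\ge d_0$, $n\ge1$ and $k\ge2$, with $s$ defined by (1).*

*(i) A randomized algorithm using at most $(nkd)^C$ operations assigns a point $\hat\theta(x)$ to each $x\in V_1$ so that, for every configuration $\theta$ and every $i$,*
$$\mathrm E\|\hat\theta(x_{i1})-\theta_i\|^2\le(\max\{1/k,s\}+\varepsilon)d.$$
*In particular, $R(n,k,d)\le\max\{1/k,s\}+\varepsilon$.*

*(ii) If $k\le e^{cd}$, then $R(n,k,d)\ge\max\{1/k,s\}-\varepsilon$.*

*Proof.* Part (ii) is proved in Appendix A. We prove (i).

By (3), there is $k_0=k_0(\varepsilon)$ such that, for all $k\ge k_0$,
$$1-n^{-2/d}\le\max\{1/k,s_k\}\le1-n^{-2/d}+\varepsilon/2.\tag{8}$$
If $k>k_0$, we use only $k_0$ scans and lose at most $\varepsilon/2$. So it suffices to treat each fixed $k$. Choose $\alpha_1$ with $e^{-2\alpha_1}\le\varepsilon$. If $\log n>\alpha_1d$, then $s\ge1-\varepsilon$, and we output $\hat\theta(x)=x$.

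Otherwise we split the noise, as in data fission [12]. For a small constant $\zeta>0$ and a fresh standard Gaussian vector $g'$ for each report, put
$$x^+=x+\zeta g',\qquad x^-=x-g'/\zeta.$$
These are independent observations of the same target, with variances $1+\zeta^2$ and $1+\zeta^{-2}$.

We build the lists from the points $x^+$ only. If (4) holds, we divide these points by $\sqrt{1+\zeta^2}$, run Algorithm 6, and scale the lists back. If $\log n<\alpha_0d$, we list the barycenters of all $n^{k-1}$ cliques containing $x^+$. In both cases, for $x=x_{i1}$ and large $d$, the best candidate $c^*\in\mathcal L(x)$ satisfies
$$\mathrm E\|c^*-\theta_i\|^2\le(1+\zeta^2)(\max\{1/k,s\}+3\gamma)d,\qquad\log(2|\mathcal L(x)|)\le k\alpha_0d.$$

We output the candidate $\hat c$ nearest to $x^-$. The vector $h=x^--\theta_i$ is independent of the list. Let $Z$ be the maximum of $|\langle h,c-c^*\rangle|/\|c-c^*\|$ over the candidates $c\ne c^*$, and let $Z=0$ if there are none. The choice of $\hat c$ gives
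$$\|\hat c-\theta_i\|^2-\|c^*-\theta_i\|^2\le2\langle h,\hat c-c^*\rangle\le2Z\big(\|\hat c-\theta_i\|+\|c^*-\theta_i\|\big).$$
Thus $\|\hat c-\theta_i\|\le\|c^*-\theta_i\|+2Z$. The Gaussian maximal inequality gives $\mathrm EZ^2\le C'(1+\zeta^{-2})k\alpha_0d$ with an absolute constant $C'$. We choose $\zeta$ and $\gamma$ small, then $\alpha_0$ small, and then $\eta$ and $\ell$ as in Proposition 7. Minkowski's inequality completes the proof. □

## Appendix

## A. Lower Bounds

We prove three bounds and then combine them. In the Bayesian arguments we may assume that the estimator is deterministic, and we list each scan in uniformly random order. The set of estimated points is denoted by $\hat\Theta$. Each matched distance is at least the distance from $\theta_i$ to $\hat\Theta$. We use the fact that a ball of squared radius $Dd$ has volume at most $(2\pi eD)^{d/2}$.

**Proposition 9.** *For all $n,k,d$, we have $R(n,k,d)\ge1/k$.*

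*Proof.* Restrict each $\theta_i$ to a cube $a_i+[-b,b]^d$, where the $a_i$ are at mutual distances at least $\Lambda$, and $\Lambda$ is large in terms of $n,b,d$. Given an estimator, let $\tilde\theta_i$ be the projection onto the $i$th cube of the estimated point nearest to $a_i$. Let $L$ be the total squared error of the optimal matching.

If $L<(\Lambda/4)^2$, the point nearest to $a_i$ is the one matched to $\theta_i$, so $\sum_i\|\tilde\theta_i-\theta_i\|^2\le L$. Otherwise the same inequality holds because its left side is at most $4ndb^2$. Hence $R$ is at least the minimax risk for a one-dimensional normal mean in $[-b,b]$ with $k$ observations. That risk tends to $1/k$ as $b\to\infty$. □

The next proof uses subadditivity of mutual information, as in [13], and a soft-covering estimate of Hayashi [10], which we derive.

**Proposition 10.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that $R(n,k,d)\ge1-n^{-2/d}-\varepsilon$ for all large $d$, all $n$ and all $k\le e^{cd}$.*

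*Proof.* We may assume $1-n^{-2/d}>\varepsilon$. Put $\gamma=\varepsilon/4$, and define
$$1+\tau^2=n^{2/d}e^{-\gamma},\qquad D=\tau^2n^{-2/d}e^{-\gamma}\ge1-n^{-2/d}-2\gamma.$$
Draw the targets independently from $\mathrm N(0,\tau^2I)$. Let $L(\theta,x)$ be the density of $\mathrm N(\theta,I)$ with respect to $Q_1=\mathrm N(0,(1+\tau^2)I)$.

Reveal a scan $U$ one report at a time, together with the label of each report after it appears. When $j$ targets remain, the next report comes from the uniform mixture of $j$ Gaussians whose centers are independent draws from the prior. Let $x\sim\mathrm N(\theta_1,I)$. By Jensen's inequality, the expected divergence of this mixture from $Q_1$ is
$$\mathrm E\log\Big(\frac1j\sum_{l\le j}L(\theta_l,x)\Big)\le\mathrm E\log\Big(1+\frac{L(\theta_1,x)}j\Big)\le\frac{\mathrm EL(\theta_1,x)^a}{aj^a},\qquad a=\gamma/4.$$
A Gaussian integral gives
$$\mathrm EL^a=(1+\tau^2)^{ad/2}\Big(1-\frac{a^2\tau^2}{1+\tau^2}\Big)^{-d/2}\le n^ae^{-\gamma^2d/16}.$$
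By the chain rule and convexity of divergence, $I(\theta;U)\le(2/a)ne^{-\gamma^2d/16}$. The scans are independent given $\theta$. With $c=\gamma^2/32$, their total information about $\theta$ is therefore $o(n)$.

Let $Z$ count the targets with $\|\theta_i\|^2\ge(1-\gamma/2)\tau^2d$ that lie within distance $\sqrt{Dd}$ of $\hat\Theta$. If $\theta$ were independent of the data, then given $\hat\Theta$ each target would be counted independently, with probability at most
$$n(D/\tau^2)^{d/2}e^{\gamma d/4}=e^{-\gamma d/4}.$$
The Donsker–Varadhan inequality yields $\mathrm EZ\le o(n)+2ne^{-\gamma d/4}=o(n)$. In expectation only $o(n)$ targets fail the norm condition. The error is thus at least $D-o(1)$. □

**Proposition 11.** *Fix $k\ge2$, and let $d\to\infty$ with $(\log n)/d\to\alpha\in(0,\infty)$. Write $s$ for the limit of $s_k(n,d)$. Then $\liminf R(n,k,d)\ge s$.*

*Moreover, let $\rho<s$ be close enough to $s$, and put $\tau^2=\rho/(1-\rho)$. Let $P$ be the law of the data when the targets are independent $\mathrm N(0,\tau^2I)$ vectors, and let $Q$ be the law of $kn$ independent $\mathrm N(0,(1+\tau^2)I)$ vectors. Then $\mathrm{KL}(P\|Q)=o(nd)$.*

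*Proof.* Fix $0<D'<D<s$, and use the stated prior with $\rho\in(D,s)$. Let $q(u)$ be the joint density of $|u|$ reports of one target, and put $L(u)=q(u)/\prod_{x\in u}q(x)$. For $j$ such reports, $\mathrm E\log L=I_jd$, where $I_0=I_1=0$ and $I_j=-\frac12\log\phi_j(\rho)$.

Put $\gamma=(k-1)\alpha-I_k$. It is positive and tends to $0$ as $\rho\to s$. For $j\ge2$, the quantity
$$\frac{I_j}{j-1}=-\frac12\log(1-\rho)-\frac{\log(1+(j-1)\rho)}{2(j-1)}$$
is strictly increasing in $j$, and equals $\alpha$ at $j=k$, $\rho=s$. Hence $I_j\le(j-1)\alpha$ for $1\le j\le k$. Also, there is $\kappa>0$ such that, for $\rho$ close enough to $s$, we have $\gamma<\kappa$ and each of
$$\alpha+\tfrac12\log\frac D{\tau^2},\qquad\tfrac12\Big(\log\frac D\rho+1-\frac D\rho\Big),\qquad I_a-(a-1)\alpha\quad(2\le a<k)\tag{9}$$
is at most $-3\kappa$. For the first quantity, note that $D/\tau^2<1-\rho$ and $\alpha<-\frac12\log(1-s)$.

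Call a clique *typical* if all its subsets satisfy $|\log L(u)-I_{|u|}d|\le d^{3/4}$. A true clique is typical with probability $1-o(1)$.

Give every clique a *mark*, drawn independently from the posterior law of a target given that clique as its reports. Given the data and the true partition, the targets have exactly these posterior laws. So we may take the marks of the true cliques to be the targets. The family of marks is conditionally independent of the true partition, given the data. Call a mark *regular* if its squared norm is within $d^{3/4}$ of $\tau^2d$.

*Counting cliques.* Fix the indices of a set $K$ of $a$ reports from distinct scans, $0\le a<k$, and condition on their values. A *completion* of $K$ is a set $u$ such that $K\cup u$ is a clique and $u$ uses none of the targets of $K$. Grouping the reports of $u$ by target defines a partition $\mathcal P$ of the remaining scans. There are at most $n^{|\mathcal P|}$ completions with a given $\mathcal P$. Each has density
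$$\prod_{u'\in\mathcal P}q(u')=q(u\mid K)\,\frac{L(K)\prod_{u'\in\mathcal P}L(u')}{L(K\cup u)},$$
where $q(u\mid K)=q(K\cup u)/q(K)$. We sum over $\mathcal P$ and use $I_j\le(j-1)\alpha$. This shows that the completions giving typical cliques have intensity at most
$$\exp\big((\gamma+I_a-(a-1)\alpha+o(1))d\big)\,q(u\mid K).\tag{10}$$
Taking $a=0$ and using Markov's inequality, with probability $1-o(1)$ there are at most $\bar N=ne^{(\gamma+o(1))d}$ typical cliques.

*Marks in a ball.* Fix a ball of squared radius $Dd$. Call a completion a *hit* if its clique is typical and has a regular mark in this ball.

If $u$ has density $q(u\mid K)$, the mark has the posterior law of a target given $K$. For $a=0$ this law is $\mathrm N(0,\tau^2I)$, and the mark is regular and in the ball with probability at most $(D/\tau^2)^{d/2}e^{o(d)}$. For $a=1$ it is Gaussian with covariance $\rho I$. By Anderson's inequality, the probability is then at most $\Pr[\rho\chi^2_d\le Dd]$, whose Chernoff exponent is the second quantity in (9). For $a\ge2$ we bound the probability by $1$. In all cases, (9) and (10) bound the expected number of hits by $e^{-\kappa d}$.

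Completions with disjoint sets of targets are independent given $K$. So $h$ such hits exist with probability at most $e^{-h\kappa d}$. There are $e^{O(d)}$ choices of $K$. There is also a fixed family of $e^{O(d)}$ balls of squared radius $Dd$ such that every ball of squared radius $D'd$ containing a regular mark lies inside one of them. For a large constant $h$, with probability $1-o(1)$, no $K$ and no ball of this family have $h$ hits with disjoint sets of targets.

The Erdős–Rado lemma [6] states that a family of more than $k!(m-1)^k$ sets of size $k$ contains a sunflower with $m$ petals. In a sunflower of cliques, the kernel and each petal share a target with at most $k^2$ petals. So a sunflower with $(h+1)(k^2+1)$ petals yields $h$ completions of its kernel with disjoint sets of targets. Consequently, for some constant $C$ and with probability $1-o(1)$:

> (∗) There are at most $\bar N$ typical cliques, and every ball of squared radius $D'd$ contains at most $C$ regular marks of typical cliques.

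*Entropy of the partition.* Let $U$ be the data and $\Pi$ the true partition, which is uniform on $n!^{k-1}$ values. Given $\Pi$, the law of $U$ has divergence $nI_kd$ from $Q$. Hence $I(\Pi;U)=nI_kd-\mathrm{KL}(P\|Q)$, and
$$H(\Pi\mid U)=\gamma nd+\mathrm{KL}(P\|Q)+o(nd).\tag{11}$$
Conditioning also on the marks does not change this entropy.

Call a clique *covered* if it is typical and its mark is regular and within $\sqrt{D'd}$ of $\hat\Theta$. Under (∗), at most $Cn$ cliques are covered. Let $Z$ be the number of covered true cliques, and let $Z'$ be the number of atypical true cliques, so that $\mathrm EZ'=o(n)$. Given $U$ and the marks, we describe $\Pi$ under (∗) as follows.

- The numbers $Z,Z'$ and the covered true cliques take $O(n)$ nats.
- The other $b=n-Z-Z'$ typical true cliques take at most $b\log(e\bar N/b)\le(n-Z)\gamma d+o(nd)$ nats.
- The atypical true cliques take at most $Z'k\log n$ nats.

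When (∗) fails, we use $kn\log n$ nats. Therefore $H(\Pi\mid U)\le(n-\mathrm EZ)\gamma d+o(nd)$. Comparing with (11), we get $\mathrm EZ=o(n)$ and $\mathrm{KL}(P\|Q)=o(nd)$.

In expectation, all but $o(n)$ true cliques are typical and have regular marks. Hence all but $o(n)$ targets are farther than $\sqrt{D'd}$ from $\hat\Theta$. The error is at least $D'-o(1)$, and $D'<s$ was arbitrary. □

*Proof of Theorem 8(ii).* For $k\ge k_0$, combine (8) with Proposition 10. Suppose that the assertion fails for some $k<k_0$ along a sequence with $d\to\infty$. Pass to a subsequence on which $(\log n)/d\to\alpha\in[0,\infty]$.

If $\alpha=0$, then $s\to0$, contradicting Proposition 9. If $\alpha=\infty$, Proposition 10 gives $\liminf R\ge1$, again a contradiction. The remaining case contradicts Propositions 9 and 11. □

## B. The Assignment Estimator

**Theorem 12.** *Fix $k\ge2$, and let $d\to\infty$ with $(\log n)/d\to\alpha\in(0,\infty)$. At the configuration $\theta_1=\dots=\theta_n=0$, the assignment estimator has expected error at least*
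$$\frac1k+\Big(1-\frac1k\Big)s-o(1).$$
*In particular, its worst-case error exceeds $R(n,k,d)$ by a positive constant for all large $d$.*

*Proof.* Let $\Phi$ be the maximum of $(\sum_z\|\bar z\|^2)^{1/2}$ over partitions into cliques $z$, where $\bar z$ is the barycenter of $z$. The total SSE of a partition is $\sum_{x\in V}\|x\|^2-k\sum_z\|\bar z\|^2$. So the assignment estimator attains this maximum, and its error at $\theta=0$ is $\Phi^2/(nd)$. The function $\Phi$ is $1$-Lipschitz in the data.

Take $P$ and $Q$ from Proposition 11, and divide all reports by $\sqrt{1+\tau^2}$. Then $Q$ is the law of the data at $\theta=0$. Under $P$, the true partition shows that
$$\mathrm E_P\Phi\ge(1-o(1))\sqrt{nd\,(1+(k-1)\rho)/k}.$$
Gaussian concentration and the Donsker–Varadhan inequality give
$$\mathrm E_P\Phi-\mathrm E_Q\Phi\le\sqrt{2\,\mathrm{KL}(P\|Q)}=o(\sqrt{nd}).$$
Now use $\mathrm E_Q\Phi^2\ge(\mathrm E_Q\Phi)^2$, and let $\rho$ tend to the limit of $s$. This limit lies in $(0,1)$, so the resulting bound is strictly larger than the limit of $\max\{1/k,s\}$. The last assertion follows from Theorem 8(i). □

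## C. Analysis of the Denoising Step

We prove Lemma 5. The argument combines a periodic version of Verdú's identity for mismatched estimation [15] with a comparison to a Gaussian prior, in the manner of the single-crossing property [9].

*Proof of Lemma 5.* Put $w=v+\gamma$ and $y_t=x+\sqrt t\,g$. Let $\varphi_t$ be the density of $y_t$, which is that of $\mathrm N(\theta,(1+t)I)$. Define
$$J(t)=\int\varphi_t\log\frac{\varphi_t}{f_t},\qquad m_t=y_t+(1+t)\nabla\log f_t(y_t),\qquad e_t=\mathrm E\|m_t-\theta\|^2.$$
Both $\varphi_t$ and $f_t$ solve the heat equation, and $f$ lies between two positive constants. So $J$ is continuous at $0$, and integration by parts gives, for $t>0$,
$$J'(t)=-\frac12\int\varphi_t\Big\|\nabla\log\frac{\varphi_t}{f_t}\Big\|^2=-\frac{e_t}{2(1+t)^2}.$$
By (6), $J(0)\le\frac d2\log v$.

Put $b=\frac14\log(1+\gamma/\bar v)$, and choose $t^*$ with $\log\frac{\bar v+1+t^*}{1+t^*}\le b$. Write $y_{t^*}=\tilde y+\ell N$, where $\tilde y\in\theta+[-\ell/2,\ell/2)^d$ and $N\in\mathbb Z^d$. The coordinates of $N$ are independent, and their common law depends only on $t^*$ and $\ell$. For $\ell\ge\ell_0$, we have $H(N)\le bd/2$.

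The function $f_{t^*}$ is periodic and is a probability density on the cube containing $\tilde y$. Writing $h$ for differential entropy, we get
$$\mathrm E[-\log f_{t^*}(y_{t^*})]\ge h(\tilde y)\ge h(y_{t^*})-H(N).$$
Hence $J(t^*)\ge-bd/2$, and
$$\int_0^{t^*}\frac{e_t}{(1+t)^2}\,dt\le(\log v+b)d.\tag{12}$$

Let $G(t)=(w-1)(1+t)/(w+t)$. Then $G(t)/(1+t)^2\le1$, and
$$\int_0^{t^*}\frac{G(t)}{(1+t)^2}\,dt=\log w-\log\frac{w+t^*}{1+t^*}\ge\log v+3b.$$
Comparing with (12), the set of $t\in(0,t^*]$ with $e_t\le G(t)d$ has measure at least $2b$.

Fix such a $t$. The vector $\tilde x=x-g/\sqrt t$ has mean $\theta$ and covariance $\frac{1+t}tI$, and it is independent of $y_t$. With $\kappa=(w+t)/(w(1+t))$, a direct calculation shows that
$$F_{p,w}(x;t,g)=\kappa m_t+(1-\kappa)\tilde x.$$
Its expected squared error is therefore at most
$$\Big(\kappa^2G(t)+(1-\kappa)^2\,\frac{1+t}t\Big)d=\Big(1-\frac1w\Big)d.\qquad\square$$

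## References

[1] Balogh, J., Morris, R., Samotij, W.: Independent sets in hypergraphs. *Journal of the American Mathematical Society*, **28** (2015), 669–709.

[2] Bandelt, H.-J., Crama, Y., Spieksma, F. C. R.: Approximation algorithms for multi-dimensional assignment problems with decomposable costs. *Discrete Applied Mathematics*, **49** (1994), 25–50.

[3] Brascamp, H. J., Lieb, E. H., Luttinger, J. M.: A general rearrangement inequality for multiple integrals. *Journal of Functional Analysis*, **17** (1974), 227–237.

[4] Collier, O., Dalalyan, A. S.: Minimax rates in permutation estimation for feature matching. *Journal of Machine Learning Research*, **17** (2016).

[5] Doss, N., Wu, Y., Yang, P., Zhou, H. H.: Optimal estimation of high-dimensional location Gaussian mixtures. arXiv:2002.05818, 2020.

[6] Erdős, P., Rado, R.: Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, **35** (1960), 85–90.

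[7] Even, B., Giraud, C., Verzelen, N.: Computational barriers for permutation-based problems, and cumulants of weakly dependent random variables. arXiv:2507.07946, 2025.

[8] Freund, Y., Schapire, R. E.: A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, **55** (1997), 119–139.

[9] Guo, D., Wu, Y., Shamai, S., Verdú, S.: Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Transactions on Information Theory*, **57** (2011), 2371–2385.

[10] Hayashi, M.: General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Transactions on Information Theory*, **52** (2006), 1562–1575.

[11] Kuroki, Y., Matsui, T.: Approximation algorithm for multidimensional assignment problem minimizing the sum of squared errors. Technical Report METR 2007-03, The University of Tokyo, 2007.

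[12] Leiner, J., Duan, B., Wasserman, L., Ramdas, A.: Data fission: splitting a single data point. *Journal of the American Statistical Association*, **120** (2025).

[13] Romanov, E., Bendory, T., Ordentlich, O.: On the role of channel capacity in learning Gaussian mixture models. *Conference on Learning Theory*, 2022. arXiv:2202.07707.

[14] Saxton, D., Thomason, A.: Hypergraph containers. *Inventiones Mathematicae*, **201** (2015), 925–992.

[15] Verdú, S.: Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory*, **56** (2010), 3712–3720.

[16] Wang, R., Hu, J.: Shared information governs multi-view planted matching. arXiv:2611.32892, 2026.

[17] Wee, T. L. H., Yang, K. Y., Fan, Z., Mao, C.: Geometric planted matchings in high dimensions: the power of multiple views. arXiv:2607.09026, 2026.
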